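# Nonparametric Rates for Dictionary Learning with Moreau Envelopes and Non-Monotone Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast an $m\times d$ dictionary $D$ with unit-norm columns can be learned from $n$ samples in a ball of radius $T$, for fixed $m$ and $d$. A point $x$ is coded by minimizing $e_h(\|x-Da\|_2)+g(a)$, where $e_h$ is a Moreau envelope, $g\ge0$ and $g(0)=0$. Georgogiannis (2018) states a generalization bound of order $\sqrt{\log n/n}$ for every bounded lower semicontinuous $g$. We show that this bound fails in general, and we find the exponent that replaces it.

Suppose that $g$ is separable and charges at least $\lambda$ for each large coefficient. Let $k$ be the largest integer with $k\le\min\{m,d\}$ and $k\lambda<e_h(T)$. The expected uniform deviation of the empirical risk is $\mathcal O(n^{-1/2})$ for $k\le3$, $\mathcal O(n^{-1/2}\log n)$ for $k=4$, and $\mathcal O(n^{-2/k})$ for $k\ge5$. If $e_h$ is quadratic near zero, the last rate is optimal among all estimators. Indeed, adding a suitable smooth and arbitrarily small ripple to MCP or SCAD gives one fixed penalty whose minimax excess risk has order $n^{-2/k}$.

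For the same losses and $k=\min\{m,d\}\ge5$, we also treat coercive penalties that confine the codes to an $\ell_1$-ball of large radius $L$. Their worst-case uniform deviation has order $\min\{n,\log L\}^{1/2-2/k}/\sqrt n$.

## 1. Introduction

In dictionary learning one observes independent points $X_1,\dots,X_n$ from an unknown distribution $\mu$ on the ball $\mathbb B=\{x\in\mathbb R^m:\|x\|\le T\}$. Here and below $\|\cdot\|$ is the Euclidean norm. One then selects a matrix from the set $\mathfrak D$ of $m\times d$ matrices with unit-norm columns, called atoms. The loss of $D\in\mathfrak D$ at $x$ is

$$f_D(x)=\inf_{a\in\mathbb R^d}\Phi(x-Da)+g(a),\qquad \Phi(x)=\inf_{z\in\mathbb R^m}\tfrac12\|x-z\|^2+h(\|z\|).\tag{1}$$

The squared, Huber and truncated quadratic losses all have this form. The population risk, the empirical risk and their uniform deviation are

$$\mathcal R(D)=\int f_D\,d\mu,\qquad \mathcal R_n(D)=\frac1n\sum_{i=1}^nf_D(X_i),\qquad \Delta_n=\sup_{D\in\mathfrak D}|\mathcal R_n(D)-\mathcal R(D)|.$$

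Once $h$ and $g$ are fixed, the model has at most $md$ parameters, and they range over a compact set. It is natural to expect that $\Delta_n$ is roughly of order $n^{-1/2}$, whatever the penalty. This article examines how far that expectation holds.

The answer depends on how many large coefficients a code can afford. Section 3 bounds $\Delta_n$ in terms of this number $k$. Section 4 shows that for $k\ge5$ the resulting rate $n^{-2/k}$ cannot be improved, by a better analysis or by a better algorithm. Section 5 describes the passage from $n^{-1/2}$ to $n^{-2/k}$ as the admissible coefficients grow. All proofs are in the appendix.

### 1.1. Related Work and Contribution

Maurer & Pontil (2010) and Vainsencher et al. (2011) prove bounds of order $n^{-1/2}$, up to logarithms, when the codes are bounded. Gribonval et al. (2015) cover the squared loss with any coercive, lower semicontinuous (lsc), nonnegative penalty that vanishes at zero. Their bound has order $\sqrt{md\log L\,\log n/n}$, where $L$ bounds the $\ell_1$-norm of the useful codes.

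Georgogiannis (2018) treats the losses (1) and turns to bounded penalties. Section 4 of that paper assumes that a single large coefficient costs more than $e_h(T)$. Its Theorem 3 drops this assumption and asserts the rate $\sqrt{\log n/n}$ for every bounded lsc $g$. Our Theorem 2 disproves that assertion. Our Theorem 1 shows that uniform convergence itself survives when $g(0)=0$. The other results of that paper are not contradicted here.

The earlier lower bounds that we know of are parametric in $n$. They concern vector quantization (Bartlett et al., 1998) and the recovery of a generating dictionary (Jung et al., 2016). Our main contribution is a nonparametric lower bound for one fixed penalty. It holds for all estimators and all sample sizes, and it matches the upper bound at every $k\ge5$.

Several ingredients are borrowed.

- The entropy argument for Theorem 1 adapts the use of convex potentials and $c$-transforms in empirical optimal transport (Chizat et al., 2020; Hundrieser et al., 2022).
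- Nearly dependent atoms can reach a direction almost orthogonal to all of them. Vainsencher et al. (2011) use this to show that the sparse coding error is not Lipschitz in $D$.
- The last step for Theorem 2 uses a random finitely supported distribution, as in classical no-free-lunch arguments (Devroye et al., 1996).

## 2. Preliminaries and some Technical Remarks

Throughout, $h:\mathbb R\to[0,+\infty]$ is even, lsc and non-decreasing on $[0,\infty)$, with $h(0)=0$. Allowing the value $+\infty$ includes the squared loss. The Moreau envelope of $h$ is

$$e_h(t)=\inf_{u\in\mathbb R}\tfrac12(t-u)^2+h(u).$$

We always assume that $e_h(T)>0$, $g\ge0$ and $g(0)=0$.

**Lemma 1.**

*(a) $\Phi(x)=e_h(\|x\|)$. On $[0,\infty)$ the function $e_h$ is continuous and non-decreasing, and $0\le e_h(t)\le t^2/2$.*

*(b) The function $\frac12\|x\|^2-\Phi(x)$ is convex, and $\Phi$ is Lipschitz on bounded sets.*

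*(c) For $x\in\mathbb B$ we have $0\le f_D(x)\le e_h(T)$. A code with $\|Da\|\ge2T$ or $g(a)\ge e_h(T)$ does no better in (1) than $a=0$.*

The lower bounds need one more assumption:

**(Q)** $e_h(t)=t^2/2$ in a neighborhood of zero.

This follows from hypothesis (H6) of Georgogiannis (2018), and it holds for the three losses named after (1). It implies that $e_h(t)\ge ct^2$ on $[0,T]$ for some $c>0$.

Write $\mathscr F_{\mathfrak D}=\{f_D:D\in\mathfrak D\}$, viewed as a class of functions on $\mathbb B$. Let $\mathcal N_\infty(\varepsilon,\mathscr F)$ be the $\varepsilon$-covering number of a class $\mathscr F$ in the supremum norm. We use two classical facts.

First, symmetrization and Dudley's entropy bound (see von Luxburg & Bousquet, 2004, Theorem 16) give, with an absolute constant $C$ and for every $\delta\in[0,e_h(T)]$,

$$\mathbb E\Delta_n\le C\delta+\frac C{\sqrt n}\int_\delta^{e_h(T)}\sqrt{1+\log\mathcal N_\infty(\varepsilon,\mathscr F_{\mathfrak D})}\,d\varepsilon.\tag{2}$$

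Second, a uniformly bounded and uniformly Lipschitz class $\mathscr F$ of convex functions on a cube in $\mathbb R^k$, $k\ge1$, satisfies

$$\log\mathcal N_\infty(\varepsilon,\mathscr F)\le C\varepsilon^{-k/2}.\tag{3}$$

Here $C$ depends on $k$, the cube and the two uniform bounds (Bronshtein, 1976).

Unless stated otherwise, positive constants $c,C$ may depend on $m,d,T,h,g$, but not on $n$ or $\mu$. Suprema over $\mu$ run over all distributions on $\mathbb B$.

## 3. The case of a penalty that affords $k$ large coefficients

**Definition 1.** For $\lambda>0$, let $\mathcal G_\lambda$ be the class of penalties $g(a)=\sum_{i=1}^d\hat g(a_i)$ such that $\hat g\ge0$, $\hat g(0)=0$, and $\hat g\ge\lambda$ outside some bounded interval. Put

$$k(\lambda)=\max\{k\in\mathbb Z:\ 0\le k\le\min\{m,d\},\ k\lambda<e_h(T)\}.$$

No monotonicity or continuity is required of $\hat g$. The regime of Section 4 of Georgogiannis (2018) has $k(\lambda)=0$. Define

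$$\psi_k(n)=\begin{cases}n^{-1/2},&k\le3,\\ n^{-1/2}\log(2n),&k=4,\\ n^{-2/k},&k\ge5.\end{cases}$$

**Theorem 1.** *The bound $\sup_\mu\mathbb E\Delta_n\le C\psi_k(n)$ holds for all $n\ge1$ in each of the following cases.*

*(a) $g\in\mathcal G_\lambda$ and $k=k(\lambda)$.*

*(b) $g$ is any nonnegative penalty with $g(0)=0$, and $k=\min\{m,d\}$. In this case $C$ does not depend on $g$.*

The proof has three steps.

1. The large coefficients of a useful code act within a $k$-dimensional subspace.
2. Because $\Phi$ is a Moreau envelope, their whole effect is described by one convex Lipschitz function on that subspace.
3. The other parameters enter in a Lipschitz way, so (2) and (3) apply.

**Remark 1.** If some $f_D$ is non-constant, a two-point distribution gives $\mathbb E\Delta_n\ge cn^{-1/2}$. The bound is therefore of the right order for $k\le3$, and within a logarithm of it for $k=4$.

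## 4. The case of a bounded concave penalty with a small ripple

**Definition 2.** A *plateau penalty of height* $\lambda>0$ is an even function $p$ with $p(0)=0$ that is concave and non-decreasing on $[0,\infty)$ and equals $\lambda$ on $[\tau,\infty)$ for some $\tau>0$.

MCP, SCAD, the capped $\ell_1$ penalty and the $\ell_0$ penalty are examples. An *estimator* is a measurable, possibly randomized, map from samples to $\mathfrak D$. It may depend on $h$ and $g$. The minimax excess risk is

$$\mathcal M_n=\inf_{\hat D}\sup_\mu\Big(\mathbb E\,\mathcal R(\hat D)-\inf_{D\in\mathfrak D}\mathcal R(D)\Big).$$

The next theorem is our main result.

**Theorem 2.** *Assume (Q). Let $p$ be a plateau penalty of height $\lambda$, and suppose that $k=k(\lambda)\ge5$. Fix $\varepsilon>0$, $R>0$ and an integer $s\ge0$. There is an even $C^\infty$ function $w\ge0$ with*

$$w=0\ \text{ on }[-R,R],\qquad \max_{0\le j\le s}\|w^{(j)}\|_\infty\le\varepsilon,$$

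*such that the bounded lsc penalty $g(a)=\sum_i(p+w)(a_i)$ has the following properties.*

*(i) There is a distribution $\nu$ on $\mathbb B$ such that, for $\mu=\nu$, every $n\ge1$ and every sample from the support of $\nu$,*

$$\sup_{D\in\mathfrak D}\big(\mathcal R(D)-\mathcal R_n(D)\big)\ge cn^{-2/k}.$$

*(ii) For every $n\ge1$,*

$$cn^{-2/k}\le\mathcal M_n\le Cn^{-2/k}.$$

*The upper bound is attained by minimizing the empirical risk to within $1/n$.*

The proof runs as follows.

1. We take $k$ atoms that nearly sum to zero. They represent the points of a $k$-dimensional ball by very large coefficients.
2. For each set in a dense list of finite subsets of this ball, we place narrow wells of $w$ at the corresponding coefficients. Each set receives its own scale. Some dictionary then fits any given $N$ points with a gain of order $N^{-2/k}$.
3. A dictionary close to these can use only one scale, and only $\mathcal O(N)$ combinations of the wells at that scale. Its gain is therefore cancelled on fresh points.
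4. We add $d$ heavy points to the distribution, which make all other dictionaries uncompetitive.

Steps 3 and 4 are what make the bound hold for all estimators. A separable penalty allows the wells to be combined freely across coordinates, and one must rule out a dictionary that combines them so as to fit the entire ball.

**Corollary 1.** *Assume (Q) and $\min\{m,d\}\ge5$.*

*(a) Every $g\in\mathcal G_\lambda$ satisfies $\sup_\mu\mathbb E\Delta_n=\mathcal O(n^{-1/2}\log n)$ if and only if $e_h(T)\le5\lambda$.*

*(b) Among bounded lsc penalties with $g\ge0$ and $g(0)=0$, the slowest rate is exactly $n^{-2/\min\{m,d\}}$, both for $\sup_\mu\mathbb E\Delta_n$ and for $\mathcal M_n$. It is attained by a continuous, even, separable penalty.*

Part (a) holds because $k(\lambda)\le4$ exactly when $e_h(T)\le5\lambda$. For part (b), apply Theorem 2 to MCP with $\lambda<e_h(T)/\min\{m,d\}$, and use Theorem 1(b) together with the standard inequality $\mathcal M_n\le2\sup_\mu\mathbb E\Delta_n+1/n$.

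Thus the assumption $e_h(T)<\lambda$ can be relaxed by a factor of five, and by no larger factor, unless more is assumed about $\hat g$.

**Example 1.** Take $T=1$, $m,d\ge33$, the truncated quadratic loss $e_h(t)=\frac12\min\{t^2,1\}$, and the MCP

$$p(t)=\int_0^{|t|}(0.1-u/3)_+\,du.$$

Then $\lambda=0.015$ and $k(\lambda)=33$.

Without a ripple, the map $(D,x)\mapsto f_D(x)$ is semialgebraic by the Tarski–Seidenberg theorem. The subgraphs then form a VC class (Stengle & Yukich, 1989), so $\mathcal M_n=\mathcal O(n^{-1/2})$. With the ripple of Theorem 2, however small, $\mathcal M_n$ has order $n^{-2/33}$.

## 5. The case of a coercive penalty

The penalty of Theorem 2 uses very large coefficients. We now measure how the uniform deviation depends on their size. Let $\mathcal C_L$ be the class of coercive lsc penalties $g:\mathbb R^d\to[0,\infty)$, not necessarily separable, such that $g(0)=0$ and

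$$g(a)>e_h(T)\quad\text{whenever }\|a\|_1>L.$$

**Theorem 3.** *Assume (Q) and $k=\min\{m,d\}\ge5$. There are constants $c,C,L_0>0$, depending only on $m,d,T,h$, such that for all $L\ge L_0$ and $n\ge2$,*

$$c\,\frac{\min\{n,\log L\}^{\frac12-\frac2k}}{\sqrt n}\ \le\ \sup_{g\in\mathcal C_L}\sup_\mu\mathbb E\Delta_n\ \le\ C\,\frac{\min\{n,\log L\}^{\frac12-\frac2k}}{\sqrt n}.$$

In fixed dimension, the factor $\sqrt{\log L\,\log n}$ in the bound of Gribonval et al. (2015) can therefore be lowered to $(\log L)^{1/2-2/k}$. For $n\ge\log L$ it cannot be lowered further. Their constants are explicit in $m$ and $d$, whereas ours are not.

The rate has the same form as the lower bound of Bartlett et al. (1998) for a quantizer with $\log L$ code points in $\mathbb R^k$. It reaches $n^{-2/k}$ only when $L$ is exponential in $n$.

## 6. Conclusions

Boundedness and smoothness of the penalty do not guarantee a parametric rate in dictionary learning. For losses that are quadratic near zero and penalties in $\mathcal G_\lambda$, the worst-case exponent of the uniform deviation is $1/2$ while at most four large coefficients are affordable. It is $2/k$ when $k\ge5$ are affordable, and in that range no estimator has a better worst-case excess risk.

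We have not determined the logarithmic factor at $k=4$, or the dependence of the constants on $m$ and $d$. Our ripple is also built for the purpose. It would be interesting to know whether a penalty given by an elementary formula can be equally hard.

## A. Appendix

### A.1. Proof of Lemma 1

Among vectors $z$ of a given norm, $\|x-z\|$ is smallest when $z$ is aligned with $x$. Hence $\Phi(x)=e_h(\|x\|)$. Taking $u=0$ gives $e_h(t)\le t^2/2$.

For $t\ge0$, the infimum defining $e_h(t)$ may be restricted to $u\in[0,t]$. If $0\le t'\le t$, replacing such a $u$ by $\min\{u,t'\}$ shows that $e_h(t')\le e_h(t)$.

The function

$$\tfrac12\|x\|^2-\Phi(x)=\sup_z\ \langle x,z\rangle-\tfrac12\|z\|^2-h(\|z\|)$$

is finite and convex, hence Lipschitz on bounded sets. This proves (b) and the continuity in (a).

Finally, the code $a=0$ costs $e_h(\|x\|)\le e_h(T)$, while each code named in (c) costs at least $e_h(T)$. ∎

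### A.2. Proof of Theorem 1

Consider first case (a) with $k<\min\{m,d\}$, so that $(k+1)\lambda\ge e_h(T)$. Let $\hat g\ge\lambda$ outside $[-\tau,\tau]$. By Lemma 1(c), it suffices to consider codes with $\|Da\|\le2T$ and at most $k$ entries outside $[-\tau,\tau]$.

Let $Q=[-2T-d\tau,\,2T+d\tau]^k$. For each set $S$ of $k$ indices, choose an $m\times k$ matrix $U$ with orthonormal columns whose range contains that of $D_S$. Put $V=D_{S^c}$ and $\theta=(U,V)$. For $x\in\mathbb B$ and $y\in Q$, define

$$c_\theta(x,y)=\inf_{b\in[-\tau,\tau]^{d-k}}\Phi(x-Uy-Vb)+\sum_i\hat g(b_i),$$

$$G(y)=\inf\Big\{\sum_{i\in S}\hat g(a_i):D_Sa_S=Uy\Big\},$$

with $\inf\emptyset=+\infty$. Then

$$f_D=\min_{|S|=k}f_{D,S},\qquad f_{D,S}(x)=\inf_{y\in Q}c_\theta(x,y)+G(y),$$

and $0\le f_{D,S}\le e_h(T)$. By Lemma 1(b), $c_\theta(x,y)$ is bounded and Lipschitz in $(\theta,y)$, uniformly in $x$. Since $U$ is an isometry, $\frac12\|y\|^2-c_\theta(x,y)$ is convex in $y$. It follows that

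$$\phi(y)=\tfrac12\|y\|^2+\sup_{x\in\mathbb B}\big(f_{D,S}(x)-c_\theta(x,y)\big)$$

is convex, bounded and Lipschitz on $Q$, with bounds independent of $D$. For all $x$ and $y$,

$$f_{D,S}(x)-c_\theta(x,y)\le\phi(y)-\tfrac12\|y\|^2\le G(y).$$

Adding $c_\theta(x,y)$ and taking the infimum over $y$ gives

$$f_{D,S}(x)=\inf_{y\in Q}\ c_\theta(x,y)+\phi(y)-\tfrac12\|y\|^2.$$

The right side is Lipschitz in $(\theta,\phi)$, where $\phi$ carries the supremum norm. The parameter $\theta$ lies in a bounded finite-dimensional set. Cover that set, use (3) for $\phi$, and take the product of the covers over all $S$. For $0<\varepsilon\le1$ this gives

$$\log\mathcal N_\infty(\varepsilon,\mathscr F_{\mathfrak D})\le C\big(\varepsilon^{-k/2}+\log(2/\varepsilon)\big).\tag{4}$$

When $k=0$, the cube is a point and (3) is not needed.

If $k=\min\{m,d\}$, repeat the argument with a single matrix $U$ whose range contains that of $D$. Take

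$$Q=[-2T,2T]^k,\qquad c_U(x,y)=\Phi(x-Uy),\qquad G(y)=\inf\{g(a):Da=Uy\}.$$

This proves (4) for every $g$, with a constant independent of $g$.

Now apply (2), with $\delta=0$ for $k\le3$ and $\delta=e_h(T)n^{-2/k}$ for $k\ge4$. ∎

### A.3. Construction of the ripple

Sections A.3–A.6 use the hypotheses of Theorem 2. We may enlarge $R$, so assume $R\ge\max\{\tau,T\}$.

**The limit dictionary.** Let $\mathbf 1\in\mathbb R^d$ be the indicator vector of $\{1,\dots,k\}$. Call $a\in\mathbb R^d$ *regular* if either

- $a$ has at most $k-1$ nonzero entries, or
- $a$ has exactly $k$ nonzero entries, each equal to $\pm1$, and $a\ne\pm\mathbf 1$.

Fix a unit vector $v\in\mathbb R^m$. Let $u_1,\dots,u_k\in v^\perp$ be unit vectors forming a regular simplex centered at zero. Up to scaling, their only linear relation is $\sum_{i\le k}u_i=0$. Moreover, $\frac{k-1}k\sum_{i\le k}u_iu_i^\top$ is the orthogonal projection onto their span.

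Choose further unit vectors $u_{k+1},\dots,u_d\in v^\perp$ so that $D^0=[u_1,\dots,u_d]$ annihilates no nonzero regular vector. This is possible because each new vector need only avoid finitely many subspaces of dimension at most $k-2<\dim v^\perp$. In particular, no two of the $u_i$ are parallel. By compactness there is $\gamma\in(0,1]$ such that

$$\|D^0a\|\ge2\gamma\|a\|_1\quad\text{for all regular }a.\tag{5}$$

**The data ball.** Let $E=\operatorname{span}(u_1,\dots,u_k,v)$, which has dimension $k$. Call $\langle x,v\rangle$ the *height* of $x$.

Choose $t_0\in(0,T)$ with $e_h(t_0)>k\lambda$. Pick a point of $E$ of norm less than $T$ and height greater than $t_0$ whose inner products with $u_1,\dots,u_k$ are distinct. Let $B\subset E\cap\mathbb B$ be a closed $k$-dimensional ball around this point. If its radius $r_B$ is small enough, there are $\sigma\in(0,1]$ and $t_1>0$ such that every $x\in B$ satisfies

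$$\langle x,v\rangle\ge t_0+\sigma,\qquad t_1<\langle x,v\rangle<(1+\tfrac\gamma2)t_1,\qquad|\langle x,u_i-u_{i'}\rangle|\ge\sigma\quad(i<i'\le k).\tag{6}$$

Let $\nu$ be the uniform distribution on $B$. Put

$$K=2T+d\tau+k,\qquad M=\frac{100(K+R)}{\gamma\sigma}.$$

**The codes.** For $0<\delta\le\frac12$, obtain $D^\delta\in\mathfrak D$ from $D^0$ by replacing $u_i$ with $\sqrt{1-\delta^2}\,u_i+\delta v$ for $i\le k$. For $x\in B$, define $z^\delta(x)\in\mathbb R^d$ by

$$z_i^\delta(x)=\frac{\langle x,v\rangle}{k\delta}+\frac{(k-1)\langle x,u_i\rangle}{k\sqrt{1-\delta^2}}\quad(i\le k),\qquad z_i^\delta(x)=0\quad(i>k).$$

The two simplex identities give $D^\delta z^\delta(x)=x$.

Fix a countable dense subset of $B$ whose points have distinct heights. List its nonempty finite subsets as $A_1,A_2,\dots$, and write $N_j=|A_j|$. Given numbers $\delta_j$, put

$$H_j=\frac{t_1}{k\delta_j},\qquad Z_j=\{z_i^{\delta_j}(x):x\in A_j,\ i\le k\}.$$

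Choose the $\delta_j$ successively, so small that

- $H_1\ge M$ and $H_{j+1}\ge MH_j$;
- $Z_j\subset[H_j,(1+\frac\gamma2)H_j]$;
- distinct elements of $Z_j$ are at least $\sigma/2$ apart.

The second requirement can be met by (6). For the third, two coefficients of the same point differ by at least $(k-1)\sigma/k$. Coefficients of different points move apart as $\delta_j\to0$, because the heights differ.

**The wells.** Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi(t)\ge\min\{t^2,1\}$. For example, take $\chi(t)=1-(1-t^2)\chi_0(t)$, where $0\le\chi_0\le1$ is a smooth bump supported in $(-1,1)$ with $\chi_0(0)=1$. Fix also a smooth $\chi_1:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

For parameters $\kappa>0$ and $0<\beta\le\kappa/2$, put

$$b_j=\frac1k\Big(\frac\kappa2-\beta N_j^{-2/k}\Big)\in\Big[0,\frac\kappa{2k}\Big].$$

Define the even function $w$ on $[0,\infty)$ by

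$$w(t)=\begin{cases}b_j+(\kappa-b_j)\,\chi\big(4(t-z)/\sigma\big),&|t-z|<\sigma/4\text{ for some }j\text{ and }z\in Z_j,\\ \kappa\,\chi_1(t-R),&\text{otherwise.}\end{cases}$$

The intervals of radius $\sigma/4$ around the points of $\pm Z_j$ are the *wells of level $j$*. The wells are disjoint and locally finite, and they lie outside $[-R-1,R+1]$. Thus $w$ is smooth. Its derivatives up to order $s$ are bounded by $\kappa$ times a constant that depends only on $s,\sigma,\chi,\chi_1$. In a well of level $j$ with center $z$,

$$w(t)\ge b_j+\kappa(t-z)^2.\tag{7}$$

Fix $\kappa$ so small that the derivative bounds of Theorem 2 hold and

$$\kappa\le\lambda,\qquad k\lambda+\kappa\le e_h(t_0).\tag{8}$$

The parameter $\beta$ is fixed in Lemma 3. For every choice of $\beta$, the penalty with $\hat g=p+w$ belongs to $\mathcal G_\lambda$.

### A.4. Dictionaries close to $D^0$

Let $\mathfrak U$ be the set of $D\in\mathfrak D$ whose $i$-th column is at distance less than $1/M$ from $u_i$, for every $i$. For $D\in\mathfrak U$, (5) and the relations $u_i\perp v$ give

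$$\|Da\|\ge\gamma\|a\|_1\ \text{ for regular }a,\qquad|\langle Da,v\rangle|\le\|a\|_1/M\ \text{ for all }a.\tag{9}$$

**Lemma 2.** *There are constants $c_0,C_0>0$, independent of $\beta$, with the following property. For each $D\in\mathfrak U$ there are a level $j$ and a set $Y\subset\mathbb R^m$ with $|Y|\le C_0N_j$ such that*

$$f_D(x)\ge k\lambda+\min\{\kappa,\ kb_j+c_0\operatorname{dist}(x,Y)^2\}\qquad\text{for all }x\in B.$$

*Proof.* Call a code $a$ *cheap for* $x\in B$ if $\Phi(x-Da)+g(a)<k\lambda+\kappa$. If no point of $B$ has a cheap code, take $j=1$ and $Y=\emptyset$. Otherwise we argue in five steps.

*Step 1: a cheap code has $k$ entries in wells of one level.* Let $a$ be cheap for $x$. By (8), $\|x-Da\|<t_0$. Hence $\|Da\|\le2T$ and, by (6), $\langle Da,v\rangle\ge\sigma$. Also by (8), at most $k$ entries of $a$ have modulus at least $\tau$.

Let $S$ index $k$ entries of largest modulus, and let $a_S$ be $a$ with its other entries set to zero. Then $\|a-a_S\|_1\le d\tau$. So $\|Da_S\|\le K$, and (9) gives

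$$\langle Da_S,v\rangle\ge\sigma-K/M\ge\sigma/2.$$

Applying (9) again, $\gamma\|a_S\|_1\ge\gamma M\sigma/2=50(K+R)$.

Deleting the entry $i\in S$ from $a_S$ leaves a regular vector. Therefore

$$\gamma(\|a_S\|_1-|a_i|)\le K+|a_i|,$$

and so

$$|a_i|\ge\tfrac\gamma4\|a_S\|_1>R+1\qquad(i\in S).\tag{10}$$

In particular $g(a)\ge k\lambda+w(a_i)$ for each $i\in S$. Cheapness forces $w(a_i)<\kappa$, so $a_i$ lies in a well.

Let $z$ be the vector supported on $S$ whose entries are the centers of these wells. By (10), the moduli of any two of these centers have ratio at most $16/\gamma$. Centers of different levels have ratio at least $M/2>16/\gamma$. So all $k$ wells have the same level $j$, which we call the level of $z$. Since $\|z-a\|_1\le d\tau+k$, we also have

$$\|Dz\|\le K,\qquad\langle Dz,v\rangle\ge\sigma/2.\tag{11}$$

*Step 2: $S=\{1,\dots,k\}$.* Write $z=H_j(\operatorname{sign}z+\xi)$, where $\|\xi\|_1\le k\gamma/2$. If $\operatorname{sign}z$ were regular, (9) would give $\|Dz\|\ge H_jk\gamma/2>K$, contrary to (11). Hence $\operatorname{sign}z=\pm\mathbf 1$.

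*Step 3: the level depends only on $D$.* Let $W$ be the set of all vectors $z$ obtained in Step 1, over all $x\in B$ and all cheap codes. Suppose that $z,z'\in W$ and that $z'$ has a higher level than $z$. Put

$$y=z-\frac{z_1}{z_1'}z',\qquad\text{where }\Big|\frac{z_1}{z_1'}\Big|\le\frac2M.$$

By Step 2, $y$ has at most $k-1$ nonzero entries. By (11),

$$\|Dy\|\le2K,\qquad\langle Dy,v\rangle\ge\sigma/2-2K/M>\sigma/4.$$

But (9) gives $\langle Dy,v\rangle\le2K/(\gamma M)\le\sigma/50$, a contradiction. So all elements of $W$ have one level $j$.

*Step 4: counting.* The first entry of $z\in W$ takes at most $2kN_j$ values. If $z,z'\in W$ have the same first entry, then $z-z'$ is regular, so $\|z-z'\|_1\le2K/\gamma$. The centers are $\sigma/2$-separated, and therefore

$$|W|\le C_0N_j,\qquad C_0=2k\Big(1+\frac{8K}{\gamma\sigma}\Big)^{k-1}.$$

Put $Y=\{Dz:z\in W\}$.

*Step 5: the cost.* For $a$ cheap for $x$, put

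$$r_1=\|x-Da\|\le T,\qquad r_2=\|a_S-z\|_1,\qquad r_3=\|a-a_S\|_1\le d\tau.$$

Then $\operatorname{dist}(x,Y)\le r_1+r_2+r_3$. Concavity gives $p(t)\ge\lambda|t|/\tau$ for $|t|\le\tau$. Together with (Q) and (7), this yields

$$\Phi(x-Da)+g(a)\ge k\lambda+kb_j+cr_1^2+\frac\kappa kr_2^2+\frac\lambda{d\tau^2}r_3^2,$$

where $c$ depends only on $h$ and $T$. The last three terms sum to at least $c_0(r_1+r_2+r_3)^2$ for a constant $c_0>0$ independent of $\beta$. Codes that are not cheap cost at least $k\lambda+\kappa$. ∎

Put $\Lambda=k\lambda+\kappa/2$.

**Lemma 3.** *The parameter $\beta>0$ can be chosen so that both statements below hold.*

*(a) $\int f_D\,d\nu\ge\Lambda$ for every $D\in\mathfrak U$.*

*(b) For every $N\ge1$ and all $x_1,\dots,x_N\in B$, there is a sequence of dictionaries tending to $D^0$ along which*

$$\limsup\ \max_{\ell\le N}f_D(x_\ell)\le\Lambda-\beta N^{-2/k}.$$

*Proof.* (a) Take $j$ and $Y$ from Lemma 2. Every ball of radius $r$ in $\mathbb R^m$ has $\nu$-measure at most $(r/r_B)^k$. Hence

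$$\operatorname{dist}(x,Y)\ge r_B(2C_0N_j)^{-1/k}$$

on a set of $\nu$-measure at least $1/2$. Since $kb_j\le\kappa/2$, Lemma 2 gives

$$\int f_D\,d\nu\ge k\lambda+kb_j+c_1N_j^{-2/k}=\Lambda+(c_1-\beta)N_j^{-2/k},$$

where $c_1=\frac12\min\{\kappa/2,\ c_0r_B^2(2C_0)^{-2/k}\}$. This constant does not depend on $\beta$, so we may set $\beta=c_1$.

(b) By density, there is a sequence of indices $j\to\infty$ with $N_j=N$ and $\max_\ell\operatorname{dist}(x_\ell,A_j)\to0$. Along it, $D^{\delta_j}\to D^0$. For $x\in A_j$, the code $z^{\delta_j}(x)$ represents $x$ exactly and has penalty

$$k\lambda+kb_j=\Lambda-\beta N^{-2/k}.$$

Coding each $x_\ell$ by the code of its nearest point in $A_j$ adds at most $\frac12\operatorname{dist}(x_\ell,A_j)^2$. ∎

### A.5. The remaining dictionaries

Let

$$\lambda_*=\min_{0\le t\le T}\big(e_h(T-t)+p(t)\big).$$

The minimum exists because $p$ is lsc. Taking $t=T$ shows that $\lambda_*\le\lambda<e_h(T)$.

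**Lemma 4.** *Let $u$ be a unit vector. Then $f_D(Tu)\ge\lambda_*$ for all $D\in\mathfrak D$. If $D_q\to D$ in $\mathfrak D$, then $f_{D_q}(Tu)\to\lambda_*$ if and only if $u$ or $-u$ is a column of $D$.*

*Proof.* For a code $a$, put $r=\|Tu-Da\|$. If $r\ge T$, the cost of $a$ is at least $e_h(T)>\lambda_*$. Otherwise $\|a\|_1\ge\langle Da,u\rangle\ge T-r>0$. Since $p$ is subadditive and non-decreasing on $[0,\infty)$,

$$e_h(r)+\sum_ip(a_i)\ge e_h(r)+p(\|a\|_1)\ge e_h(r)+p(T-r)\ge\lambda_*.\tag{12}$$

As $w\ge0$, this proves the first claim.

If $\pm u$ is a column of $D$, use that column alone, with a coefficient whose modulus attains the minimum defining $\lambda_*$. Since $w=0$ on $[-T,T]$, we get $f_{D_q}(Tu)\to\lambda_*$.

Conversely, take codes $a^q$ whose costs under $D_q$ tend to $\lambda_*$. Eventually these costs are below $\min\{2\lambda,e_h(T)\}$. Then at most one entry of $a^q$ has modulus above $\tau$, and $\|D_qa^q\|\le2T$. So the codes are bounded. By lower semicontinuity, a limit point $a$ satisfies

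$$e_h(r)+\sum_ip(a_i)\le\lambda_*.$$

Hence $r<T$, and equality holds throughout (12).

Suppose that no column of $D$ equals $\pm u$. Then $\|a\|_1>\langle Da,u\rangle\ge T-r$, while $p(\|a\|_1)=p(T-r)$. By concavity and monotonicity, $p$ is constant on $[T-r,\infty)$, so $p(T-r)=\lambda$. Thus $e_h(r)+\lambda=\lambda_*\le\lambda$, and (Q) forces $r=0$.

Now $Da=Tu$ and $p(T)=\lambda$. The code $a$ has at least two nonzero entries, and $\|a\|_1>T$. Therefore

$$\sum_ip(a_i)\ge\lambda\sum_i\min\{1,|a_i|/T\}>\lambda\ge\lambda_*,$$

a contradiction. ∎

Let $\alpha$ be the uniform distribution on $\{Tu_1,\dots,Tu_d\}$. Let $\mathfrak U^*$ be the open subset of $\mathfrak D$ obtained from $\mathfrak U$ by permuting columns and changing their signs. These operations do not change $f_D$.

There is $\zeta>0$ such that

$$\int f_D\,d\alpha\ge\lambda_*+\zeta\qquad\text{for all }D\in\mathfrak D\setminus\mathfrak U^*.$$

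Otherwise, compactness and Lemma 4 would give a dictionary outside $\mathfrak U^*$ that has a column $\pm u_i$ for every $i$. The $u_i$ are pairwise non-parallel, so this dictionary would be a signed permutation of $D^0$. It would then lie in $\mathfrak U^*$.

Choose $\eta\in(0,1)$ with $(1-\eta)\zeta\ge\eta\Lambda$, and put $\mu_0=(1-\eta)\alpha+\eta\nu$. Then

$$\int f_D\,d\mu_0\ge\mathcal R_*:=(1-\eta)\lambda_*+\eta\Lambda\qquad\text{for every }D\in\mathfrak D.\tag{13}$$

On $\mathfrak U^*$ this follows from Lemmas 3(a) and 4. Outside $\mathfrak U^*$ it follows from the choice of $\eta$ and from $f_D\ge0$.

### A.6. Proof of Theorem 2

(i) Apply Lemma 3(b) to the sample, with $N=n$. The resulting dictionaries eventually lie in $\mathfrak U$, where $\mathcal R(D)\ge\Lambda$ by Lemma 3(a). Hence

$$\sup_D\big(\mathcal R(D)-\mathcal R_n(D)\big)\ge\beta n^{-2/k}.$$

(ii) A dictionary that minimizes $\mathcal R_n$ to within $1/n$ has excess risk at most $2\Delta_n+1/n$. By (4), such a dictionary can be chosen measurably from a finite set. Theorem 1(a) then gives the upper bound.

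For the lower bound, fix an estimator $\hat D$. Let $\xi_1,\dots,\xi_N$ be independent with law $\nu$, and put

$$\mu_\xi=(1-\eta)\alpha+\frac\eta N\sum_{\ell=1}^N\delta_{\xi_\ell}.$$

By Lemmas 3(b) and 4, for every value of $\xi$,

$$\inf_D\int f_D\,d\mu_\xi\le\mathcal R_*-\eta\beta N^{-2/k}.\tag{14}$$

Generate a sample from $\mu_\xi$ by drawing $n$ labels independently of $\xi$. Each label names one of the points $Tu_i$ or one of the indices $\ell$. Let $I$ be the set of indices $\ell$ that are drawn, so $|I|\le n$.

Condition on the labels, on $(\xi_\ell)_{\ell\in I}$, and on the internal randomness of the estimator. Then $\hat D$ is fixed, while the other $\xi_\ell$ still have law $\nu$. Consequently

$$\mathbb E\int f_{\hat D}\,d\mu_\xi=\mathbb E\int f_{\hat D}\,d\mu_0+\frac\eta N\,\mathbb E\sum_{\ell\in I}\Big(f_{\hat D}(\xi_\ell)-\int f_{\hat D}\,d\nu\Big).$$

The first term is at least $\mathcal R_*$, by (13). Given $I$, the points $(\xi_\ell)_{\ell\in I}$ are independent with law $\nu$. So Theorem 1(a) gives

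$$\mathbb E\sup_D\Big|\sum_{\ell\in I}\Big(f_D(\xi_\ell)-\int f_D\,d\nu\Big)\Big|\le C\,\mathbb E|I|^{1-2/k}\le Cn^{1-2/k}.$$

Take $N=qn$ for a positive integer $q$. By (14), the excess risk of $\hat D$, averaged over $\xi$, is at least

$$\eta\,n^{-2/k}\big(\beta q^{-2/k}-C/q\big).$$

Since $2/k<1$, the bracket is positive for a sufficiently large $q$ that does not depend on $n$ or $\hat D$. The supremum over $\mu$ is at least this average. ∎

### A.7. Proof of Theorem 3

All constants in this proof are independent of $g$ and $L$.

**Upper bound.** If $n\le\log L$, apply Theorem 1(b). Suppose now that $n>\log L$.

By Lemma 1(c), only codes with $\|a\|_1\le L$ and $\|Da\|\le2T$ matter. Moving each atom by at most $\varepsilon/L$, where $\varepsilon\le1$, moves $Da$ by at most $\varepsilon$. By Lemma 1(b), it changes $f_D$ by at most $C\varepsilon$. Covering $\mathfrak D$ and recalling (4), we obtain

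$$\log\mathcal N_\infty(\varepsilon,\mathscr F_{\mathfrak D})\le C\min\{\log(L/\varepsilon),\ \varepsilon^{-k/2}\}\qquad(0<\varepsilon\le1).$$

Use (2) with $\delta=0$, and split the integral at $\varepsilon_*=(\log L)^{-2/k}$. The two parts are at most $C\varepsilon_*\sqrt{\log L}$ and $C\varepsilon_*^{1-k/4}$. Both equal $C(\log L)^{1/2-2/k}$.

**Lower bound.** Put

$$N=\min\{n,\lfloor\log L\rfloor\},\qquad J=2^N,\qquad\delta=\frac1{3J},$$

where the logarithm is natural. For $L_0$ large enough, $N\ge2$.

Fix orthonormal vectors $v_1,\dots,v_k\in\mathbb R^m$. In their span choose points $x_1,\dots,x_N\in\mathbb B$ with $\langle x_\ell,v_k\rangle\ge T/2$ and mutual distances at least $cN^{-1/k}$. Let $A_1,\dots,A_J$ be all the subsets of this set of points.

Choose equally spaced unit vectors $\omega_1,\dots,\omega_J$ in $\operatorname{span}(v_1,v_2)$. They are at least $4/J$ apart. Let the first $k$ columns of $D_j\in\mathfrak D$ be

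$$v_1,\ \dots,\ v_{k-1},\ \sqrt{1-\delta^2}\,\omega_j+\delta v_k,$$

and let its other columns be arbitrary.

For $x\in A_j$, let $a^{j,x}$ be the code supported on $\{1,\dots,k\}$ with $D_ja^{j,x}=x$. Its $k$-th entry is $\langle x,v_k\rangle/\delta$. If $L_0$ is large enough,

$$\|a^{j,x}\|_1\le CJ\le CL^{\log2}\le L.$$

Define $g$ to be zero at the origin and at these finitely many codes, and to be $e_h(T)+\|a\|_1$ elsewhere. Then $g\in\mathcal C_L$.

For $i\ne j$,

$$\|D_ia^{j,x}-x\|=\frac{\langle x,v_k\rangle}\delta\sqrt{1-\delta^2}\,\|\omega_i-\omega_j\|\ge3T,$$

so $\|D_ia^{j,x}\|\ge2T$. Lemma 1(c) therefore gives

$$f_{D_i}(x)=e_h\big(\operatorname{dist}(x,A_i\cup\{0\})\big)\qquad(x\in\mathbb B).$$

Thus $f_{D_i}(x_\ell)=0$ if $x_\ell\in A_i$. Otherwise $f_{D_i}(x_\ell)\ge cN^{-2/k}$, by (Q).

Let $\mu$ be uniform on the $N$ points, and let $n_\ell$ count the occurrences of $x_\ell$ in the sample. Choose $i$ so that $A_i=\{x_\ell:n_\ell\ge n/N\}$. Then

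$$\Delta_n\ge\frac{cN^{-2/k}}n\sum_{\ell=1}^N\Big(\frac nN-n_\ell\Big)_+=\frac{cN^{-2/k}}{2n}\sum_{\ell=1}^N\Big|n_\ell-\frac nN\Big|.$$

Each $n_\ell$ is binomial, with variance $V\ge n/(2N)\ge\frac12$ and fourth central moment at most $3V^2+V\le5V^2$. Hölder's inequality gives $\mathbb E|n_\ell-n/N|\ge\sqrt{V/5}$. Hence

$$\mathbb E\Delta_n\ge c\,N^{1/2-2/k}\,n^{-1/2},$$

as required. ∎
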